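# On adaptive data analysis without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Given one sample of dependent records, about which we know only a tail bound for each fixed statistical query, we ask how many adaptively chosen queries can be answered accurately. Independence supports about $n^2$ queries, whereas the guarantees derived from Hoeffding-type bounds stop at about $n$. We determine the answer, up to logarithmic factors, for a family of tail bounds that spans this range. If, with probability $1-2e^{-u}$, a fixed query deviates by at most the Kearns–Saul bound for $n$ independent records plus a slack $\tau(u)\le\sqrt{u/n}$, then the optimal number of queries is
$$\sup_{1\le u\le n}\ \frac{u}{1/n+\tau(u)^2}.$$
For example, Bernstein's inequality supports $n^{3/2}$ queries and no more, and every exponent between $1$ and $2$ occurs. A single subsampling mechanism attains the bound without knowing $n$ or $\tau$. The converse holds for every mechanism, regardless of its running time. As an application, $N$ records of which a small fraction $\rho$ is arbitrarily dependent support $\min\{N^2,N/\rho^2\}$ queries.

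## 1 Introduction

We study how often a dependent dataset can be reused. Take a holdout set collected from the users of a social network. An analyst scores a model on it, revises the model in light of the score, and scores it again. Since users influence one another, the records are dependent, and their joint law is unknown. What is typically available is a concentration inequality. Such an inequality certifies the score of a model fixed in advance, but not that of a model chosen after seeing earlier scores.

More generally, a mechanism holds a sample and answers a sequence of statistical queries, each of which may depend on the earlier answers. For $n$ independent records from an arbitrary domain, the optimal number of queries is $\widetilde\Theta(n^2)$ (Dwork et al., 2015a; Steinke and Ullman, 2015; Bassily et al., 2016). Bassily and Freund (2016) proposed to replace independence by concentration, and obtained about $n$ queries. Rapoport et al. (2025) showed that adding noise to empirical means cannot do better at the concentration level of Hoeffding's inequality. They left open two routes past this linear barrier: stronger assumptions, and other mechanisms. Both are part of one question:

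> *How many adaptive queries does a given concentration inequality support?*

The question poses two challenges. First, a tail bound concerns the original law of the sample, and it can fail once we condition on the answers. We therefore cannot apply it round by round. Second, a general mechanism may look for suspicious records, or discard most of the sample. An impossibility result has to defeat all such strategies.

**Summary of contributions.** This work answers the question, up to logarithmic factors, for the tail bounds in Assumption 1.

1. We give an accuracy guarantee for any joint law in terms of its tails at a single confidence level (Theorem 1). The proof uses an online learning algorithm to build an imitation of the answers that does not see the sample.
2. We construct samples that are sharply concentrated for every fixed query and on which every mechanism fails (Theorem 2). They consist of independent bits, with a few records carrying hints about the whole sample.
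3. The two bounds match and yield a formula for the optimal number of queries (Theorem 3). In particular, Bernstein's inequality is worth $\widetilde\Theta(n^{3/2})$ queries (Corollary 1), which is polynomially more than Hoeffding's inequality and polynomially less than independence.
4. We determine the cost of a small set of arbitrarily dependent records in an otherwise independent sample (Proposition 1).

**Outline.** Section 2 reviews related work. Section 3 sets up the problem and the mechanism, and Section 4 states the results. Section 5 contains the application. Section 6 sketches the arguments, and Section 7 discusses their scope. Full proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $\lambda(p)\triangleq\max\{1,\log(1/p)\}$, with $\lambda(0)=\infty$. Note that $p\le1/\lambda(p)$ on $[0,1]$. The letters $c,C$ denote positive universal constants that may change between appearances, and $\widetilde\Theta$ hides powers of the logarithm of the sample size.

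## 2 Background and related work

This work draws on adaptive data analysis, online learning, and fingerprinting codes.

**Independent samples.** The quadratic guarantee was first obtained through differential privacy (Dwork et al., 2015a; Bassily et al., 2016). Blanc (2023) showed that answering each query from a small random subsample also suffices. Our mechanism is a variant of his, and our contribution is its analysis without independence. Hardt and Ullman (2014) and Steinke and Ullman (2015) proved lower bounds through fingerprinting codes (Tardos, 2008). We use their masking of queries, the interactive tracing scheme of Steinke and Ullman (2015), and a form of the fingerprinting lemma of Bun et al. (2017). We prove the versions that we need.

**Dependent samples.** Bassily and Freund (2016) allow any joint law and restrict the analyst to concentrated queries. Kontorovich et al. (2022) recover their linear guarantee by compression. They also answer about $n^2$ queries with an additional error that measures how far a record's conditional law, given the other records, can be from its marginal. Rapoport et al. (2025), the work closest to ours, prove a linear limit for mechanisms that add independent noise to the empirical mean. Their attack is restricted to queries that are concentrated at one scale. Our hard samples are concentrated for all queries at all scales, and our attack applies to all mechanisms.

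**Other tools.** Comparing the true answers with answers that are independent of the sample goes back to max-information (Dwork et al., 2015b) and typical stability (Bassily and Freund, 2016). We build the comparison from product updates (Cesa-Bianchi et al., 2007), mixed over learning rates as in Koolen and van Erven (2015) and used as bets as in Orabona and Pál (2016). The clipping step follows Cutkosky (2020). Our hints are random cosets, a device familiar from secure sketches (Dodis and Smith, 2005).

## 3 Problem formulation and algorithm

This section describes the interaction, the tail bounds, and the mechanism.

### 3.1 Adaptive queries and capacity

A sample $S=(X_1,\dots,X_N)$ has law $\mu$ on $\mathcal X^N$, where $\mathcal X$ is a finite set of arbitrary size. Let $P$ be the average of the $N$ marginals. For $f:\mathcal X\to\mathbb R$, write
$$f(S)\triangleq\frac1N\sum_{i\in[N]}f(X_i),\qquad P(f)\triangleq\mathbb E[f(S)].$$
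A *query* is a function $q:\mathcal X\to[0,1]$. When $q$ is clear from the context, $p=P(q)$ and $\sigma^2=P((q-p)^2)\le p$ denote its mean and variance.

A mechanism receives $S$ but not $\mu$. An analyst, who may know $\mu$ but does not see $S$, submits $q_1,\dots,q_k$ and sees each answer $a_t$ before choosing $q_{t+1}$.

**Definition 1 (Capacity).** The capacity $k^\star(\mathcal C)$ of a class $\mathcal C$ of laws is the largest $k$ for which some mechanism, told $\mathcal X$ and $N$, satisfies
$$\mathbb P\Big(\max_{t\in[k]}|a_t-P(q_t)|\le\tfrac1{100}\Big)\ge\tfrac34$$
for every $\mu\in\mathcal C$ and every analyst.

### 3.2 Tail bounds

Our benchmark is the following pair of classical inequalities.

**Fact 1.** Consider $N$ independent $[0,1]$-valued variables with average mean at most $p$ and average variance at most $\sigma^2$. For $x>0$, with probability at least $1-2e^{-x}$, their average differs from its expectation by at most
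$$\min\Big\{\sqrt{\frac{x}{N\lambda(p)}},\ \ \sigma\sqrt{\frac{2x}N}+\frac xN\Big\}.$$

The second bound is Bernstein's. The first follows by Chernoff's method from the inequality
$$\log(1-p+pe^t)-pt\le \frac{t^2}{4\kappa(p)},\qquad \kappa(p)=\frac{\log((1-p)/p)}{1-2p}\ge\lambda(p),$$
of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof.

We measure a dependent sample by how far it exceeds the first bound. Below, $n$ is an effective sample size and need not equal $N$.

**Assumption 1 (Tail bound with slack $\tau$).** Let $\tau$ be nondecreasing on $[1,n]$, with $0\le\tau(u)\le\sqrt{u/n}$. For every query $q$ and every $u\in[1,n]$,
$$\mathbb P\Big(|q(S)-p|>\sqrt{\frac{u}{n\lambda(p)}}+\tau(u)\Big)\le2e^{-u}.\tag{1}$$

Let $\mathcal C(n,\tau)$ be the class of laws satisfying Assumption 1. It contains samples of $n$ independent records even when $\tau=0$. When $\tau(u)=\sqrt{u/n}$, it contains every sample obeying Hoeffding's inequality. We also follow two examples, each of which replaces the threshold in (1).

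**Example 1 (Bernstein's inequality).** The threshold is $\sigma\sqrt{u/n}+u/n$. This is a standard form of concentration for dependent data. For instance, it holds for stationary reversible Markov chains, with $n$ proportional to $N$ times the spectral gap (Paulin, 2015).

**Example 2 (From Hoeffding to Kearns–Saul).** The threshold is $\sqrt{u/(n\lambda(p)^\gamma)}$ for a given $\gamma\in[0,1]$.

### 3.3 An efficient mechanism via subsampling

Fix $\alpha,\beta\in(0,1)$, and let $m=\lceil2\alpha^{-2}\log(2k/\beta)\rceil$. Given a query $q$, the mechanism repeats the following step $m$ times, independently: it picks $i\in[N]$ uniformly and draws a bit that equals $1$ with probability $\frac14+\frac12q(X_i)$. If $\bar Y$ is the average of these bits, it answers
$$a=2\bar Y-\tfrac12.\tag{2}$$
The mechanism evaluates each query on only $m$ records, and it uses no information about the tails of $\mu$.

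## 4 Main results

We first state a guarantee for the mechanism, then an impossibility result, and finally the resulting formula for the capacity.

### 4.1 Guarantee on accuracy

The guarantee involves two features of the tails at one confidence level $u$. The first, $\varepsilon$, bounds the deviation of any query. The second, $\omega$, describes how the deviation shrinks for queries with small mean.

**Theorem 1 (Guarantee on accuracy).** *Let $T=km$ and $u\ge C\log T$. Suppose that every query satisfies*
$$\mathbb P\Big(|q(S)-p|>\min\Big\{\varepsilon,\ \frac{\omega}{\sqrt{\min\{\lambda(p),u\}}}\Big\}\Big)\le2e^{-u}.\tag{3}$$
*Then, against any analyst and with probability at least $1-\beta-e^{-u/2}$, the answers (2) satisfy*
$$\max_{t\in[k]}|a_t-P(q_t)|\le\alpha+\varepsilon\qquad\text{when}\qquad T\log^2T\le\frac{c\,u^2}{\omega^2}.\tag{4}$$

The proof is in Appendix A. The bound does not involve $|\mathcal X|$ or the conditional laws of the records.

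### 4.2 Impossibility for all mechanisms

The next result provides a hard family for every target number of queries $K$.

**Theorem 2 (Impossibility for all mechanisms).** *Let $n$ be sufficiently large, let $K\in[n/2,n^2]$, and let $N$ be the power of two in $[100n,200n)$. There is a family $\mathcal F$ of laws of $N$ records, each record having $\mathrm{poly}(n)$ bits, with the following properties.*

*(a) Under each $\mu\in\mathcal F$, for every query $q$ and every $u\in[1,n]$, with probability at least $1-2e^{-u}$,*
$$|q(S)-p|\le\min\Big\{\sqrt{\frac u{n\lambda(p)}},\ \sigma\sqrt{\frac un}+\frac u{2n}\Big\}+\frac12\sqrt{\frac uK}\;\mathbb 1\Big\{u\ge\frac{2K}n\Big\}.\tag{5}$$

*(b) Under each $\mu\in\mathcal F$, the records outside some set of at most $N\sqrt{2n/K}$ positions are independent. If $K=n^2$, all records are independent.*

*(c) The capacity satisfies $k^\star(\mathcal F)\le CK\log^4n$.*

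We prove (a) and (b) in Appendix B, and (c) in Appendix C.

### 4.3 The capacity of a tail bound

Combining the two theorems gives our main result. It is proved in Appendix D, together with its corollary.

**Theorem 3 (Capacity of a tail bound).** *For all sufficiently large $n$ and every slack $\tau$ as in Assumption 1,*
$$\frac{c\,K(n,\tau)}{\log^3n}\le k^\star(\mathcal C(n,\tau))\le C\,K(n,\tau)\log^4n,\qquad\text{where}\quad K(n,\tau)\triangleq\sup_{1\le u\le n}\frac u{1/n+\tau(u)^2}.$$
*The mechanism (2) attains the left-hand side.*

For instance, $\tau(u)=(u/n)^a$ with $a\ge1/2$ gives capacity $\widetilde\Theta(n^{2-1/(2a)})$.

**Corollary 1 (Capacities of the examples).**

*(a) The class in Example 1 has capacity $\widetilde\Theta(n^{3/2})$.*

*(b) The class in Example 2 has capacity $\widetilde\Theta(n^{1+\gamma})$.*

**Comparison with prior results.** Corollary 1 addresses both routes left open by Rapoport et al. (2025). Changing the mechanism does not suffice: the case $\gamma=0$ extends their linear barrier, up to logarithms, to all mechanisms. A variance-sensitive tail bound does break the barrier, but it recovers only half of the missing exponent. In the scale of Example 2, the full quadratic capacity appears exactly at the Kearns–Saul exponent $\gamma=1$.

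## 5 Application: A few arbitrarily dependent records

Suppose that most of a dataset is collected independently, while a fraction $\rho$ consists of duplicates, synthetic records, or records supplied by colluding parties. These records move any fixed query by at most $\rho$, so they are harmless without adaptivity when $\rho$ is small. With adaptivity, they can reveal information about the other records.

Let $\mathcal D(N,\rho)$ be the class of laws of $N$ records that are independent outside an unknown set of at most $\rho N$ positions. The exceptional records may depend on the whole sample in any way.

**Proposition 1 (Cost of dependent records).** *For $N$ a sufficiently large power of two and $0<\rho\le1/300$,*
$$k^\star(\mathcal D(N,\rho))=\widetilde\Theta\big(\min\{N^2,\ N/\rho^2\}\big).$$

The proof is in Appendix D. Thus $\sqrt N$ such records cost at most logarithmic factors. A small constant fraction of them makes the capacity nearly linear, whatever filtering the mechanism performs.

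## 6 Proof sketch

Informally, an analyst who has learned $u$ bits about the sample can single out events of probability about $e^{-u}$. Assumption 1 then lets it locate a rare set that holds a fraction $\tau(u)$ of the records. These records can leak about $\tau(u)^2$ bits per query, on top of the $1/n$ bits leaked by independent records. Doubling $u$ thus takes about $u/(1/n+\tau(u)^2)$ queries, and the slowest doubling determines the capacity.

### 6.1 Bounding the information in the answers

We compare the bits drawn by the mechanism with bits drawn by a forecaster that knows $\mu$ but not $S$. After linearization, the log-likelihood ratio is at most the sample average of a function $g$, minus the forecaster's gains from betting on the bits. Either these gains are so large that the ratio is at most one, or $g$ has sub-Gaussian tails under $P$ at scale about $\sqrt T$. In the second case, applying (3) to the level sets of $g$ gives $g(S)\lesssim\omega\sqrt T\log T$. This use of (3) is legitimate because, under the forecaster's law, $g$ is independent of $S$.

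### 6.2 Extracting the sample from any mechanism

Record $i$ holds an independent bit $s_i$. For geometrically spaced $d\gtrsim K/n$, a fraction of about $\sqrt{d/K}$ of the records also holds a random $d$-dimensional affine subspace through $s$. Such a hint is essentially invisible at confidence levels $u\ll d$. However, once the analyst has confined $s$ to a set of density $2^{-2d}$, a query can decode $s$ from the hint.

About $K$ fingerprinting queries confine $s$ enough to open the first hints. Afterwards, the analyst hides the opened records among decoy groups and forces the mechanism to reveal a longer prefix of $s$. This opens the next hints, and the process repeats.

## 7 Discussion

We have determined, up to logarithmic factors, how many adaptive queries follow from each tail bound in Assumption 1. The answer is governed by how heavily a sample can load a rare set. Inequalities that give the same guarantee for a single query at constant accuracy can therefore differ polynomially under reuse.

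The capacity of a class is a worst case, and a particular model within it may support more queries. Theorem 1 requires the tail bound for all fixed queries, including ones that the analyst never asks. This is a stronger requirement than in the model of Bassily and Freund (2016). The analyst in Theorem 2 knows $\mu$ and is not computationally efficient. It would be interesting to find an efficient attack, to remove the logarithmic gaps, and to obtain the sharp dependence on the accuracy.

## Appendix A. Proof of Theorem 1: Guarantee on accuracy

We strengthen the analyst by showing it each bit and letting it change the query after each bit. By fixing its coins, we may take it to be deterministic. There are then $T$ rounds. In round $t$, the query $q_t$ is a function of $Y_1,\dots,Y_{t-1}$, and $Y_t=1$ with probability $h(q_t(S))$, where $h(y)=\frac14+\frac y2$.

A *forecaster* maps $Y_1,\dots,Y_{t-1}$ to a number $\hat y_t\in[0,1]$. It defines a reference law $\mathbb Q$, under which $S\sim\mu$ and $Y_t=1$ with probability $h(\hat y_t)$. Under $\mathbb Q$, the bits are independent of $S$. Let $\Lambda_t$ be the log-likelihood ratio of $(S,Y_1,\dots,Y_t)$ between the true law and $\mathbb Q$. Its increments are at most $\log3$. The following lemma is proved in Appendix A.1.

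**Lemma 1 (A forecaster with small likelihood ratio).** *Under the conditions of Theorem 1, there is a forecaster such that, for every $t\le T$ and every fixed value of $(Y_1,\dots,Y_t)$,*
$$\mathbb P_{S\sim\mu}(\Lambda_t>u/4)\le(2\log T+3)e^{-u}.$$

We first deduce the theorem. For $0\le t<T$, let $F_t$ be the event that $\Lambda_t>u/4$ or $|q_{t+1}(S)-P(q_{t+1})|>\varepsilon$. It is determined by $(S,Y_1,\dots,Y_t)$. We have
$$\mathbb P\Big(\bigcup_tF_t\Big)\overset{(a)}\le3e^{u/4}\sum_t\mathbb Q(F_t)\overset{(b)}\le3T(2\log T+5)e^{-3u/4}\overset{(c)}\le e^{-u/2}.$$
Here (a) holds because $\Lambda_t\le u/4+\log3$ at the first $t$ for which $F_t$ occurs. Step (b) uses Lemma 1, (3), and independence under $\mathbb Q$. Step (c) uses $u\ge C\log T$.

Finally, by Hoeffding's inequality, each of the $k$ answers differs from its query's sample average by more than $\alpha$ with probability at most $2e^{-m\alpha^2/2}\le\beta/k$. A union bound gives (4). ∎

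### A.1 Proof of Lemma 1: A forecaster with small likelihood ratio

If $T<u/8$, any forecaster has $\Lambda_t\le T\log3\le u/4$. We therefore assume $u\le8T$. Since $u\ge C\log T$, we may then take $T$ to exceed any given constant.

**Linearization.** Set $r_t=1/(2h(\hat y_t))$ if $Y_t=1$, and $r_t=-1/(2-2h(\hat y_t))$ otherwise. Then $|r_t|\le2$, and
$$\Lambda_t-\Lambda_{t-1}=\log\big(1+r_t(q_t(S)-\hat y_t)\big)\le r_t(q_t(S)-\hat y_t).\tag{6}$$

**The forecaster.** Let $L_j=3\cdot4^j\log T$, and let $J$ be the first index with $L_J\ge2u$. Then $L_J\le8u$ and $1\le J\le\log T$. Define
$$\eta_j=\tfrac1{32}\sqrt{L_j/T}\le\tfrac14,\qquad H=\{\pm\eta_j:0\le j\le J\},\qquad \bar q_t=q_t-P(q_t).$$
For each $\eta\in H$, we maintain a positive function $W_t^\eta$ on $\mathcal X$, starting from $W_0^\eta=1$. In round $t$, put
$$D_t=\frac1{|H|}\sum_{\eta\in H}\eta\,P(W_{t-1}^\eta\bar q_t),\qquad y_t=P(q_t)+D_t,$$
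and let $\hat y_t$ be the projection of $y_t$ onto $[0,1]$. After seeing $Y_t$, set
$$\tilde r_t=r_t\,\mathbb 1\{r_t(y_t-\hat y_t)\le0\},\qquad W_t^\eta=W_{t-1}^\eta\,(1+\eta\tilde r_t\bar q_t).$$

We claim that
$$r_t(q_t(S)-\hat y_t)\le\tilde r_t(q_t(S)-y_t).\tag{7}$$
This is immediate if $r_t(y_t-\hat y_t)\le0$. Otherwise, $\hat y_t$ is an endpoint of $[0,1]$ and $r_t$ points out of the interval. The left side is then nonpositive, and the right side is zero.

Now let
$$g_t=\sum_{t'\le t}\tilde r_{t'}\bar q_{t'},\qquad\Phi_t=\frac1{|H|}\sum_{\eta\in H}P(W_t^\eta)>0.$$
Both depend only on the bits. Moreover, $P(g_t)=0$, $|g_t|\le2T$, and $\Phi_t-\Phi_{t-1}=\tilde r_tD_t$. Summing (6) and (7) yields
$$\Lambda_t\le g_t(S)+1-\Phi_t.\tag{8}$$
Fix the bits, and write $g=g_t$. If $\Phi_t>2T+1$, then $\Lambda_t\le0$ for every $S$. We may thus assume $\Phi_t\le2T+1$.

**Tails of $g$.** Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $W_t^\eta\ge\exp(\eta g-4\eta^2T)$. Hence
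$$P(e^{\eta_j|g|})\le|H|(2T+1)e^{4\eta_j^2T}\le T^3e^{L_j}\le e^{2L_j}.$$
Let $M_j=3L_j/\eta_j=96\sqrt{TL_j}$ and $E_j=\{x:|g(x)|>M_j\}$. Markov's inequality gives $P(E_j)\le e^{-L_j}$.

Let $g^\flat$ be $g$ clipped to $[-M_0,M_0]$. Because $M_{j+1}=2M_j$,
$$|g-g^\flat|\le\psi\triangleq\sum_{j<J}M_j\mathbb 1_{E_j}+2T\,\mathbb 1_{E_J}.$$
The bounds on $P(E_j)$ give $P(\psi)\le1$. As $P(g)=0$, they also give $P(g^\flat)\le1$.

**The sample average of $g$.** Outside an event of $\mu$-probability at most $(2J+3)e^{-u}$, we have
$$g^\flat(S)\le P(g^\flat)+2M_0\omega,\qquad \mathbb 1_{E_j}(S)\le P(E_j)+\omega\sqrt{2/L_j}\quad(j<J),\qquad 2T\,\mathbb 1_{E_J}(S)\le1.$$
The first bound is (3) for the query $(g^\flat+M_0)/(2M_0)$. The second is (3) for $\mathbb 1_{E_j}$, using $\min\{\lambda(P(E_j)),u\}\ge L_j/2$. The third follows from Markov's inequality and $2Te^{-2u}\le e^{-u}$.

Substituting these bounds into (8), we obtain
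$$\Lambda_t\le g^\flat(S)+\psi(S)+1\le2M_0\omega+96J\omega\sqrt{2T}+4\le C\omega\sqrt T\log T+4.$$
This is at most $u/4$ when the constant $c$ in (4) is small enough. ∎

## Appendix B. Proof of Theorem 2 Part I: A concentrated sample with hints

**Parameters.** Let $B$ be the power of two in $[10^5\log n,\,2\cdot10^5\log n)$, and choose $R$ with $n\le4^R<4n$. Put
$$d=\lceil100(K/n+\log n)\rceil,\qquad d_\ell=4^{R-\ell}d\quad\text{for }\ell\in[R].$$
Call a level $\ell\in[R]$ *hinted* if $d_\ell\le N/4$. If $d>N/4$, no level is hinted. Otherwise, the hinted levels form an interval $\{\ell_0,\dots,R\}$, and $d_{\ell_0}>N/16$ because $d_1>N/4$.

**Levels.** Split $[N]$ into $B$ equal blocks, and identify each block with the leaves of a complete binary tree. For large $n$, these trees have depth greater than $R$. Let $w$ specify one leaf in each block. A position has *level* $\ell$ if its path from the root first departs from the path to the specified leaf at depth $\ell$. In each block, the positions of level $\ell$ form one of the $2^\ell$ subtrees rooted at depth $\ell$.

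**The sample.** Fix $w$. Draw $s$ uniformly from $\mathbb F_2^N$, let $H_i=\{s':s_i'=s_i\}$, and set
$$X_i=(i,s_i,A_i).$$
If $i$ has a hinted level $\ell$, the *hint* $A_i$ is a uniformly random $d_\ell$-dimensional affine subspace of $H_i$ that contains $s$. The hints are independent given $s$. For every other position, $A_i=H_i$.

The family $\mathcal F$ consists of these laws, for all $w$, after the injective encodings of records described in Appendix C.1. Such encodings do not affect (a) or (b).

**Proof of part (b).** Level $\ell$ occupies a fraction $2^{-\ell}\le\sqrt{d_\ell/(100K)}$ of the positions. Summing a geometric series shows that
$$\frac1N\,\#\{i:\ i\text{ has a hint of dimension at most }x\}\le\frac15\sqrt{\frac xK}\;\mathbb 1\{x\ge d\}.\tag{9}$$
The records without hints are independent. Taking $x=N/4<50n$ gives the first claim. If $K=n^2$, then $d>N/4$, and there are no hints.

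**Proof of part (a).** We use the following lemma, proved in Appendix B.1.

**Lemma 2 (A hint barely affects a fixed function).** *If position $i$ has a hint of dimension $d_\ell$, then every function $f$ satisfies*
$$\mathbb E\Big[\big(\mathbb E[f(X_i)\mid s]-\mathbb E[f(X_i)\mid s_i]\big)^2\Big]\le2^{-d_\ell}\,\mathbb E[f(X_i)^2].$$

Fix $q$ and $u$. We may assume $\sigma>0$. Let $I$ consist of the positions that have no hint or a hint of dimension greater than $4u$. By (9), the positions outside $I$ contribute at most the last term of (5), for every value of $S$.

For a function $f$, define
$$\delta_f=\frac1N\sum_{i\in I}\big(\mathbb E[f(X_i)\mid s]-\mathbb E[f(X_i)\mid s_i]\big).$$
The contribution of $I$ to $q(S)-p$ is $U_1+\delta_q+U_2$, where
$$U_1=\frac1N\sum_{i\in I}\big(\mathbb E[q(X_i)\mid s_i]-\mathbb E\,q(X_i)\big),\qquad U_2=\frac1N\sum_{i\in I}\big(q(X_i)-\mathbb E[q(X_i)\mid s]\big).$$

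Positions without hints contribute zero to $\delta_f$. Lemma 2 and Jensen's inequality therefore give
$$\mathbb E\,\delta_f^2\le2^{-\max\{4u,d\}}P(f^2)\le n^{-3}e^{-u}P(f^2).$$
Both $f=q-p$ and $f=(q-p)^2$ have $P(f^2)\le\sigma^2$, and $\delta_q=\delta_{q-p}$. By Chebyshev's inequality, with probability at least $1-e^{-u}$ over $s$,
$$|\delta_q|\le\sigma/n\qquad\text{and}\qquad|\delta_{(q-p)^2}|\le\sigma/n.\tag{10}$$
Since $s_i$ is a fair bit, $\mathbb E[f(X_i)\mid s_i]\le2\,\mathbb Ef(X_i)$ for $f\ge0$. Thus (10) implies
$$\frac1N\sum_{i\in I}\mathbb E[q(X_i)\mid s]\le3\sqrt p,\qquad\frac1N\sum_{i\in I}\mathrm{Var}(q(X_i)\mid s)\le2\sigma^2+\frac\sigma n\le3\sigma^2+\frac1{n^2}.$$

Apply Fact 1 with $x=3u$ to $U_1$, and, conditionally on an $s$ satisfying (10), to $U_2$. In both cases, the positions outside $I$ count as zeros. Note that $\lambda(3\sqrt p)\ge\lambda(p)/5$. Except with further probability $4e^{-3u}\le e^{-u}$,
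$$|U_1|+|U_2|\le\min\Big\{(\sqrt3+\sqrt{15})\sqrt{\frac u{N\lambda(p)}},\ \ (\sqrt6+\sqrt{18})\,\sigma\sqrt{\frac uN}+\frac1n\sqrt{\frac{6u}N}+\frac{6u}N\Big\}.$$
Recall that $N\ge100n$ and $\sigma^2\le1/\lambda(p)$. For large $n$, adding $|\delta_q|\le\sigma/n$ leaves the total below the minimum in (5). ∎

### B.1 Proof of Lemma 2: A hint barely affects a fixed function

Condition on $s_i$. Then $s$ is uniform on $H_i$, and given $A_i$ it is uniform on $A_i$. Consider the operator $f\mapsto\mathbb E[f(A_i)\mid s]$ on centered functions. Its squared $L^2$ norm is the largest eigenvalue, on centered functions, of the chain that moves from $s$ to a uniform point of $A_i$.

This chain stays in place with probability $2^{-d_\ell}$. By affine symmetry, it otherwise moves to a uniform point of $H_i\setminus\{s\}$. Its only eigenvalue on centered functions is therefore
$$2^{-d_\ell}-\frac{1-2^{-d_\ell}}{|H_i|-1}\le2^{-d_\ell}.$$
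Averaging over $s_i$ completes the proof. ∎

## Appendix C. Proof of Theorem 2 Part II: Extracting the sample

Let $T=10^5B^2nd$ and $k=(R+1)T+1$. Then $k\le CK\log^4n$, and $n\log^3n\le T\le n^3$ for large $n$. Call an answer *accurate* if its error is at most $1/100$.

**Proof strategy.** We choose $w$ and the encoding at random. We then describe an analyst, using at most $k$ queries, against whom all answers are accurate with probability at most $1/2+o(1)$. By averaging, some fixed $w$ and encoding achieve the same bound, which proves (c).

### C.1 Hiding the records from the mechanism

Let $\mathcal Y$ be the set of all triples $(i,v,A)$, where $i\in[N]$, $v\in\{0,1\}$, and $A$ is an affine subspace of $\mathbb F_2^N$. Let $\mathcal X=\mathcal Y\times\{0,1\}^k$. Draw a uniform permutation $\pi$ of $\mathcal Y$ and independent uniform pads $r(x)\in\{0,1\}^k$ for $x\in\mathcal Y$. Encode the record $x$ as $(\pi(x),r(x))$.

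To ask $f_t:\mathcal Y\to\{0,1\}$, the analyst submits
$$q_t(\pi(x),e)=f_t(x)\oplus r(x)_t\oplus e_t.$$
This query agrees with $f_t$ on encoded records, so it has the same population mean. Our analyst makes no other use of $\pi$ or the pads.

The mechanism sees $N$ distinct random identifiers with uniform pads. On these identifiers, the table of $q_t$ is determined by the pads and the values $f_t(X_i)$. On all other identifiers, it is determined by fresh uniform bits. Hence the mechanism can be simulated by one that sees only $(f_t(X_i))_{i\in[N]}$ in each round. From now on, we work with this simulated mechanism and with unencoded records.

### C.2 A tracing procedure

A *phase* takes a partition of $[N]$ into $G\ge B$ equal groups and a map $\phi:\mathcal Y\to V$ that assigns a symbol to each record. The phase is *coherent* if, for each group $j$, all sample records in that group have the same symbol $v_j$.

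Put $\theta=\sqrt{2T\log(2nG|V|)}$. Initially, all groups are active and all scores $Z_j(v)$ are zero. Each round has four steps.

1. Draw $\xi$ uniformly from $[0,1]$, and draw independent $\mathrm{Bernoulli}(\xi)$ bits $z_{j,v}$ for $j\in[G]$ and $v\in V$.
2. Ask the query $f$ that equals $z_{j,\phi(x)}$ if the position of $x$ lies in an active group $j$, and equals $0$ otherwise.
3. Let $\nu$ be the fraction of active groups, and let $\hat a$ be the answer divided by $\nu$ and clipped to $[0,1]$. Add $(\hat a-\xi)(z_{j,v}-\xi)$ to $Z_j(v)$ for each active $j$ and each $v$.
4. If $|Z_j(v)|>\theta$ for an active $j$ and some $v$, retire group $j$ and report the symbol $v$ for it.

The phase ends after $T$ rounds, or as soon as at least half of the groups have retired. Every score stays within $\theta+1\le2\theta$ in absolute value. The next lemma is proved in Appendix C.4.

**Lemma 3 (Tracing).** *Condition on $w$, the sample, and the history before a coherent phase. With probability $1-O(\log^{-3}n)$, the following hold.*

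*(a) No score $Z_j(v)$ with $v\ne v_j$ exceeds $\theta$ in absolute value. In particular, all reports are correct.*

*(b) If all answers are accurate and fewer than half of the groups retire, then $\sum_jZ_j(v_j)\ge T/12$.*

*(c) If $V=\{0,1\}$, then $\sum_jZ_j(1-v_j)\le T/24$.*

The sum in (b) is at most $2G\theta$. Consequently, on the event of the lemma, accurate answers force at least half of the groups to retire whenever
$$T>1152\,G^2\log(2nG|V|).\tag{11}$$

### C.3 The attack

We describe the attack on the event that the answers are accurate and that the conclusions of Lemma 3 hold in each coherent phase. The analyst stops if a step cannot be carried out. We collect the failure probabilities at the end.

**The initial phase.** Use $N$ singleton groups and the symbol map $\phi(i,v,A)=v$. This phase is coherent. If at least half of the groups retire, the analyst knows at least $N/2$ bits of $s$ and moves to the final query. This must happen when no level is hinted, since $d>N/4$ then implies (11) for large $n$.

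Otherwise, the analyst forms the list
$$\mathcal L_R=\Big\{s'\in\mathbb F_2^N:\ \sum_{i\in[N]}\big(Z_i(s_i')-Z_i(1-s_i')\big)\ge T/24\Big\}.$$
By Lemma 3(b) and (c), this list contains $s$. For uniform $s'$, the sum above is a Rademacher sum with coefficients at most $4\theta$ in absolute value, and $\theta^2\le6T\log n$. Hoeffding's inequality gives, for large $n$,
$$\frac{|\mathcal L_R|}{2^N}\le\exp\Big(-\frac{(T/24)^2}{32N\theta^2}\Big)\le\exp(-c\,d\log n)\le2^{-2d_R}.$$

**The phase for level $\ell$.** The analyst now visits $\ell=R,R-1,\dots,\ell_0$. Before the phase for level $\ell$, it holds a list with
$$s\in\mathcal L_\ell\qquad\text{and}\qquad|\mathcal L_\ell|\le2^{N-2d_\ell}.\tag{12}$$
The groups are the $G=B2^\ell$ subtrees rooted at depth $\ell$. Let $V=\{0,1\}^D$ with $D=\min\{N,8d_\ell\}$. If $i$ has level $\ell$ and $A\cap\mathcal L_\ell$ is a single point, let $\phi(i,v,A)$ be the first $D$ bits of that point. In all other cases, let it be $0^D$.

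We first check coherence. Earlier queries do not read the hints of level $\ell$. Given $(s,w)$, these hints are therefore independent of $\mathcal L_\ell$. Any $s'\ne s$ lies in a given hint with probability at most $2^{d_\ell-N+1}$. By (12), except with probability $2N2^{-d_\ell}$, every hint of level $\ell$ meets $\mathcal L_\ell$ exactly in $\{s\}$. The phase is then coherent, and each of the $B$ groups of level $\ell$ has the first $D$ bits of $s$ as its symbol.

Next, $\log(2nG|V|)\le6d_\ell$ and $G^2d_\ell<4B^2nd$, so (11) holds. At least half of the groups thus retire. It remains to see that the mechanism cannot steer these retirements away from level $\ell$. This is the next lemma, proved in Appendix C.5.

**Lemma 4 (Hinted groups cannot be avoided).** *Fix a hinted level $\ell$. The probability that all of the following occur is at most $2^{-B}$: every phase up to and including that for level $\ell$ is run, is coherent, and satisfies Lemma 3(a); at least half of the groups retire in the phase for level $\ell$; and no group of level $\ell$ retires in that phase.*

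Outside this event, the analyst, who knows $w$, reads the first $D$ bits of $s$ from a report for a group of level $\ell$. If $\ell>\ell_0$, then $D=8d_\ell=2d_{\ell-1}$, and the strings with this prefix form a list $\mathcal L_{\ell-1}$ satisfying (12). If $\ell=\ell_0$, then $D>N/2$.

**The final query.** The analyst now knows $s_i$ for all $i$ in a set $I$ of size at least $N/2$. It tosses a fair coin and asks either the zero query or
$$f(i,v,A)=\mathbb 1\{i\in I,\ v\ne s_i\}.$$
Both queries vanish on the sample, so the simulated mechanism cannot distinguish them. Their population means are $0$ and $|I|/(2N)\ge1/4$. The answer is therefore accurate with probability at most $1/2$.

**Collecting the probabilities.** The probability that all answers are accurate is at most
$$\frac12+(R+1)\cdot O(\log^{-3}n)+R\big(2N2^{-d}+2^{-B}\big)=\frac12+o(1).\qquad∎$$

### C.4 Proof of Lemma 3: Tracing

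**Parts (a) and (c).** The mechanism does not see $z_{j,v}$ for $v\ne v_j$. Given the past, $\xi$, and the answer, these bits remain independent $\mathrm{Bernoulli}(\xi)$ variables. Each such score is thus a martingale with increments in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, (a) fails with probability at most $2G|V|e^{-\theta^2/(2T)}=1/n$.

The sum in (c) has mean zero and variance at most $GT/4$. By Chebyshev's inequality, (c) fails with probability $O(G/T)$.

**Part (b).** Fix a round and condition on the past. Let $\Sigma$ be the sum of $z_{j,v_j}-\xi$ over the active groups, and put $\varphi(\xi)=\mathbb E[\hat a\mid\xi]$. Since $\hat a$ depends on $\xi$ only through the bits $z_{j,v_j}$ of the active groups, differentiation gives
$$\xi(1-\xi)\varphi'(\xi)=\mathbb E[\hat a\,\Sigma\mid\xi].$$
Using $\mathbb E[\Sigma\mid\xi]=0$ and integrating by parts, we get
$$\mathbb E[(\hat a-\xi)\Sigma]=\int_0^1(2\xi-1)\varphi(\xi)\,d\xi\ge\frac16-\mathbb E|\hat a-\xi|.$$
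Thus $\Gamma\triangleq(\hat a-\xi)\Sigma+|\hat a-\xi|$ has conditional mean at least $1/6$. Its conditional second moment is at most $G/2+2\le G$.

The sum of the conditionally centered variables $\Gamma$ over the executed rounds has variance at most $GT$. It is therefore at least $-T/24$, except with probability $O(G/T)$. If fewer than half of the groups retire, all $T$ rounds are executed, and so
$$\sum_jZ_j(v_j)+\sum_{\text{rounds}}|\hat a-\xi|\ge T/8.\tag{13}$$

In each round, given $\xi$, the population mean $P(f)$ is $1/G$ times a sum of independent $[0,1]$-valued variables of mean $\xi$, one for each active group. By Hoeffding's inequality, $|P(f)-\nu\xi|\le1/100$ in all rounds, except with probability $2Te^{-2G/10^4}\le1/n$. Since $\nu\ge1/2$, accurate answers then satisfy $|\hat a-\xi|\le1/25$. Substituting into (13) gives
$$\sum_jZ_j(v_j)\ge T/8-T/25\ge T/12.$$
Finally, $G/T\le N/T=O(\log^{-3}n)$. ∎

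### C.5 Proof of Lemma 4: Hinted groups cannot be avoided

Define an auxiliary interaction with the simulated mechanism. It runs the phases in order, with the same partitions, thresholds, and stopping rules, none of which depend on $w$. In each round, it draws $\xi$ and one $\mathrm{Bernoulli}(\xi)$ bit $z_j$ per group. It displays $z_j$ on each active group $j$, and $0$ elsewhere. It keeps one score per group, with increments $(\hat a-\xi)(z_j-\xi)$, and retires the group when that score exceeds $\theta$ in absolute value. This interaction is independent of $w$.

Couple it with the attack by using the same values of $\xi$ and the same coins for the mechanism, and by setting $z_{j,v_j}=z_j$ in coherent phases. The attack has the correct law, because the symbols $v_j$ are fixed before the bits of the phase are drawn. The two interactions agree for as long as the phases are coherent and no wrong symbol crosses the threshold.

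Now condition on the auxiliary interaction. Let $x_b$ be the fraction of the groups in block $b$ that it retires in the phase for level $\ell$, and suppose that the average of the $x_b$ is at least $1/2$. The group of level $\ell$ is uniform within each block, independently across blocks. By the inequality of arithmetic and geometric means, none of these groups retires with probability
$$\prod_{b\in[B]}(1-x_b)\le2^{-B}.\qquad∎$$

## Appendix D. Proofs of the capacity formulas

Throughout, we apply Theorem 1 with $\alpha=1/300$ and $\beta=1/8$. The numbers of queries are polynomial in the sample size, so $m$ and $\log T$ are logarithmic in it. We also note that (1) at level $u$ implies (3) with
$$\varepsilon=\sqrt{u/n}+\tau(u),\qquad\omega=\sqrt u\,\big(n^{-1/2}+\tau(u)\big),\qquad\text{so that}\quad\frac{u^2}{\omega^2}\ge\frac{u/2}{1/n+\tau(u)^2}.\tag{14}$$

### D.1 Proof of Theorem 3: Capacity of a tail bound

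Write $K=K(n,\tau)$, and note that $K\in[n/2,n^2]$.

Choose $u_0$ attaining at least half of the supremum, and let $u=\max\{u_0/300^2,\ C\log n\}$. For large $n$, (14) gives $\alpha+\varepsilon\le1/100$, and $\beta+e^{-u/2}\le1/4$. If $u\le u_0$, monotonicity of $\tau$ gives $u^2/\omega^2\ge cK$. Otherwise, $u=C\log n$ and $K\le2u_0n\le2Cn\log n$. In that case, $\tau(u)^2\le u/n$ gives $u^2/\omega^2\ge n/4$. In both cases, the condition in (4) holds for $k\le cK/\log^3n$.

Conversely, the definition of $K$ implies
$$\tau(u)^2\ge\frac uK-\frac1n\ge\frac u{2K}\qquad\text{for }2K/n\le u\le n.$$
By (5), the family $\mathcal F$ of Theorem 2 is contained in $\mathcal C(n,\tau)$. Theorem 2(c) completes the proof. ∎

### D.2 Proof of Corollary 1: Capacities of the examples

**Part (a).** Since $\sigma^2\le1/\lambda(p)$, the class lies in $\mathcal C(n,\tau)$ with $\tau(u)=u/n$. For this slack, $K(n,\tau)=n^{3/2}/2$, attained at $u=\sqrt n$.

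Conversely, take $K=n^{3/2}$ in Theorem 2. The last term of (5) vanishes for $u<2\sqrt n$ and is at most $u/(2n)$ otherwise. Hence $\mathcal F$ lies in the class.

**Part (b).** At $u=n/300^2$, condition (3) holds with $\varepsilon=\sqrt{u/n}$ and $\omega^2=u^{2-\gamma}/n$. Thus $u^2/\omega^2\ge c\,n^{1+\gamma}$, and Theorem 1 applies.

Conversely, apply Theorem 2 with $9n$ in place of $n$ and with $K=(9n)^{1+\gamma}$. If $\lambda(p)\le9n$, the bound (5) is at most $\sqrt{u/(n\lambda(p)^\gamma)}$. If $\lambda(p)>9n$ and $u\le n$, Markov's inequality shows that, with probability at least $1-e^{-u}$,
$$|q(S)-p|\le pe^u\le e^{-8\lambda(p)/9}\le\frac1{\lambda(p)}\le\sqrt{\frac u{n\lambda(p)^\gamma}}.$$
Hence $\mathcal F$ lies in the class. ∎

### D.3 Proof of Proposition 1: Cost of dependent records

Apply Fact 1 to the independent records, counting the others as zeros. The exceptional records add a deviation of at most $\rho$. Thus inequality (1) holds with $n=N$ and with $\rho$ in place of $\tau(u)$. Taking $u=N/300^2$ in (14) gives $\alpha+\varepsilon\le1/100$ and $u^2/\omega^2\ge c\min\{N^2,N/\rho^2\}$. Theorem 1 yields the lower bound on the capacity.

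Conversely, apply Theorem 2 with $n=\lfloor N/100\rfloor$ and $K=\min\{n^2,2n/\rho^2\}$. Part (b) shows that $\mathcal F\subseteq\mathcal D(N,\rho)$, and part (c) gives the upper bound. ∎
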